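\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\def\PP{{\mathbb{P}}}
\def\EE{{\mathbb{E}}}
\def\bigO{\mathcal{O}}
\def\MM{\mathcal{M}}
\def\CC{\mathcal{C}}

\title[Envy-free cake cutting in the full independence model]{Envy-free cake cutting:\\ $(1+o(1))\,n^2/\ln n$ queries\\ in the full independence model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ch\`eze showed that, in two random models of preferences, a cake can be divided without envy among $n$ players with fewer than $n^{12}$ queries with high probability. We find the asymptotic complexity of his first model, the full independence model, including the leading constant. We give a deterministic protocol which is envy-free on every input and which, in this model, uses at most
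$$(1+o(1))\,\frac{n^2}{\ln n}$$
queries, both in expectation and with probability $1-\bigO(n^{-b})$ for every fixed $b$. This is less than the $\Omega(n^2)$ queries needed in the worst case. The model prescribes only the values of $n$ intervals, and the bound holds whatever the measures are inside them. When the measures are uniform inside them, every protocol that is always envy-free needs $(1-o(1))\,n^2/\ln n$ queries with high probability.

In Ch\`eze's smoothed model, the same protocol uses $\bigO(n^3\ln n)$ queries except with exponentially small probability, provided that the noise is a fixed non-constant random variable scaled by a factor at least $n^{-\bigO(1)}$.
\end{abstract}

\maketitle

\section*{Introduction}

Cake cutting is the standard model for sharing a divisible good among people with different tastes. The cake is $\CC=[0,1]$, and each of $n\geq2$ players has a probability measure $\mu_i$ on $\CC$, absolutely continuous with respect to the Lebesgue measure. A division $\CC=\CC_1\sqcup\dots\sqcup\CC_n$ is \emph{envy-free} if
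$$\mu_i(\CC_i)\geq\mu_i(\CC_k)\quad\text{for all }i\neq k.$$
The whole cake must be allocated, and a share may consist of several intervals.

In the Robertson--Webb model \cite{RW}, a mediator learns about the measures through two kinds of queries:
\begin{enumerate}
\item $eval_i(x,y)$, whose answer is $\mu_i([x,y])$;
\item $cut_i(x,a)$, whose answer is a point $y$ with $\mu_i([x,y])=a$.
\end{enumerate}
The cost $C=C(\mu_1,\dots,\mu_n)$ of a protocol is the number of queries it asks.

Brams and Taylor \cite{BT} found a finite envy-free protocol, and Aziz and Mackenzie \cite{AM} found one whose cost is bounded by a tower of exponentials in $n$. Several preprints of 2026 have lowered this bound. Ye and Bai \cite{YB} obtained $n^{\bigO(1)}2^n$. With randomization, Mackenzie and Suzuki \cite{MS} obtained an expected cost of $\widetilde{\bigO}(n^{30})$, and Farhadi and Hajiaghayi \cite{FH} obtained $\bigO(n^{12}\log n)$. Aziz \cite{Aziz} then gave a deterministic protocol of cost $\bigO(n^6\log n)$. He also reports a note of Mackenzie and Suzuki with expected cost $\widetilde{\bigO}(n^5)$. In the other direction, Procaccia \cite{Pro} proved that $\Omega(n^2)$ queries are needed in the worst case, and this extends to randomized protocols \cite{FH}. Our question is the following.

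\medskip
\emph{How many queries are needed for a typical input?}
\medskip

We use the framework of Ch\`eze \cite{Cheze}. The cake is split into consecutive \emph{witness intervals} $W_1,\dots,W_n$, known to the mediator. The \emph{witness matrix} is $\MM=(m_{ij})$, where $m_{ij}=\mu_i(W_j)$. It is random, of the form
$$m_{ij}=X_{ij}/S_i,\qquad S_i=X_{i1}+\dots+X_{in},$$
and one of two hypotheses holds.

\medskip
\emph{$H_1$ (full independence model): $W_j=[\frac{j-1}{n},\frac jn]$, and the $X_{ij}$ are independent exponential variables of mean $1$. Equivalently, the rows of $\MM$ are independent uniform points of the simplex.}

\medskip
\emph{$H_2(\varepsilon)$ (smoothed model): $X_{ij}=a_{ij}+\varepsilon_{ij}$. Here $(a_{ij})$ is a fixed matrix with row sums $1$ and entries larger than $\varepsilon$, and the $\varepsilon_{ij}$ are independent, identically distributed, centered variables with values in $(-\varepsilon,\varepsilon)$.}
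\medskip

Neither hypothesis says how $\mu_i$ is spread inside $W_j$. In our upper bounds this is arbitrary, and it may be chosen by an adversary who knows $\MM$.

The main theorem of \cite{Cheze} gives, in these models, a protocol with
$$\PP\big(C\geq n^{7+b}\big)=\bigO\Big(n^{-\frac{b-1}{3}+1+o(1)}\Big)\qquad(b>4).$$
To state our results, put
$$\omega=(\ln n)^{1/20},\qquad Q(\sigma)=\sup_{x}\PP(x\leq\varepsilon_{11}\leq x+\sigma).$$

\begin{Thm}\label{thm:main}
There are an absolute constant $c$ and a deterministic protocol, which returns an envy-free division on every input, with the following properties.
\begin{enumerate}
\item[(a)] Under $H_1$,
$$\PP\Big(C>\Big(1+\frac{c}{\omega^2}\Big)\frac{n^2}{\ln n}\Big)=\bigO(n^{-\omega})
\quad\text{and}\quad
\EE(C)\leq\Big(1+\frac{c}{\omega^2}\Big)\frac{n^2}{\ln n}.$$
\item[(b)] Under $H_2(\varepsilon)$, for every $\sigma\in(0,1)$,
$$\PP\big(C>c\,n^3\ln(n/\sigma)\big)\leq n^2\,Q(\sigma)^{n-1}.$$
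\end{enumerate}
\end{Thm}

Part (a) is the main result. It shows that a typical input is asymptotically cheaper than the worst one, so no worst-case bound can imply it. Its leading term is optimal.

\begin{Thm}\label{thm:lower}
Assume $H_1$, and let each $\mu_i$ have constant density on each $W_j$. Every deterministic protocol which returns an envy-free division on every input satisfies
$$\PP\Big(C<\frac{n^2}{\ln n+3}-2n\Big)=\bigO(n^{-\omega}),$$
with an absolute implied constant.
\end{Thm}

By fixing the random choices, Theorem~\ref{thm:lower} extends to randomized protocols that are envy-free for all outcomes of these choices.

\medskip
\textbf{Examples:}

\noindent$\bullet$ Under $H_1$, the bound of \cite{Cheze} with $b=11$ says that $n^{18}$ queries suffice with probability $1-\bigO(n^{-2})$. By Theorem~\ref{thm:main}, $1.01\,n^2/\ln n$ queries suffice with probability $1-\bigO(n^{-b})$ for every fixed $b$. By Theorem~\ref{thm:lower}, $1.01$ cannot be replaced by $0.99$.

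\noindent$\bullet$ Under $H_2(\varepsilon)$, suppose that $\varepsilon_{11}/\varepsilon$ has a fixed law which is not a point mass. For a small constant $\sigma_0$, the number $Q(\sigma_0\varepsilon)$ is then a constant less than $1$. So $C=\bigO(n^3\ln(n/\varepsilon))$ with probability $1-e^{-\Omega(n)}$. This is $\bigO(n^3\ln n)$ if $\varepsilon\geq n^{-\bigO(1)}$.

\noindent$\bullet$ The hypothesis $H_2(\varepsilon)$ also allows zero noise. Then nothing is random and part (b) is empty; see Remark~\ref{rem:cap}. The estimate of \cite{Cheze} depends on the law of the noise too, through its implied constant.

\medskip
\textbf{Strategy of the algorithm and structure of the paper}

As in Webb's algorithm \cite{Webb}, on which \cite{Cheze} is based, we first decide which fraction of each $W_j$ each player should get, and then realize these fractions approximately. However, we never invert $\MM$, and under $H_1$ we read only a vanishing proportion of its entries.

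Under $H_1$, every player can be given a share worth about $(\ln n)/n$. A block of slightly fewer than $\ln n$ consecutive witness intervals is usually worth less than this to her. One query then shows that she envies no share contained in the block. This is the pooling idea of Dorfman's group testing \cite{Dorf}. We therefore place most shares almost entirely in one block, using a matching between players and intervals they value highly. Such matchings are a standard tool for random indivisible goods, see \cite{ManSuk}. A small reserve of cake provides each player with a strict advantage. In the end only a few players could possibly envy a given share, and they alone are consulted when it is cut.

Section~\ref{sec:algo} describes the protocol and proves that it is envy-free. Section~\ref{sec:cost} reduces both theorems to estimates on $\MM$, and Section~\ref{sec:proba} proves these estimates.

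\section{The algorithm}\label{sec:algo}

\subsection{Near-exact algorithm}

We need to cut intervals in prescribed ratios, up to a small error. The method of this subsection is known. It is the rounding scheme of Alon and Graur \cite{AG}, with the weighted median cuts by which Aziz \cite{Aziz} implements it in the Robertson--Webb model. We include a proof because we need the cost when the \emph{observers}, whose measures must be respected, differ from the \emph{recipients}.

\begin{Lem}\label{lem:near}
Consider disjoint intervals $I_1,\dots,I_N$, a set of $g$ observers, a set of $p$ recipients, ratios $r_{jk}\geq0$ with $\sum_kr_{jk}=1$, and $0<\eta\leq1/2$. With $\bigO\big(gN+g^2p\ln(gp/\eta)\big)$ queries, one can deterministically partition $\bigcup_jI_j$ into pieces $F_k$ such that
$$\Big|\mu_i(F_k)-\sum_jr_{jk}\,\mu_i(I_j)\Big|\leq\eta$$
for every observer $i$ and every recipient $k$.
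\end{Lem}

\begin{proof}
Let $\nu$ be the sum of the observers' measures. We keep a list of active intervals $I$, each evaluated by all observers and carrying ratios $x_{Ik}$. Initially these are the $I_j$ with the ratios $r_{jk}$, at a cost of $gN$ queries. We use two operations.

\emph{Rounding.} Replace $x$ by a vertex of the nonempty polytope defined by
$$x'\geq0,\qquad\sum_kx'_{Ik}=1\ \text{ for all }I,\qquad\sum_Ix'_{Ik}\mu_i(I)=\sum_Ix_{Ik}\mu_i(I)\ \text{ for all }i,k.$$
If $N'$ intervals are active, a vertex has at most $N'+gp$ positive coordinates. Each interval has at least one, so at most $gp$ intervals have more than one. Give every other interval to its unique recipient and remove it from the list.

\emph{Splitting.} Do the following for each active $I=[a,b]$ with $\nu(I)>0$. Every observer with $\mu_i(I)>0$ marks the point $cut_i(a,\mu_i(I)/2)$. Let $y$ be a median of these marks for the weights $\mu_i(I)$. The observers whose mark is at most $y$ have total weight at least $\nu(I)/2$, so $\nu([a,y])\geq\nu(I)/4$. Likewise $\nu([y,b])\geq\nu(I)/4$. Replace $I$ by these two intervals, with the ratios of $I$, and have the observers evaluate them.

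Round once, and then split and round $t=\lceil\log_{4/3}(g^2p/\eta)\rceil$ times. Each splitting costs $\bigO(g^2p)$ queries. Both operations preserve the sum of $\sum_Ix_{Ik}\mu_i(I)$ and the $\mu_i$-value of what $k$ has received. At the end, the active intervals have total $\nu$-measure at most $gp\cdot g(3/4)^t\leq\eta$. We give them to any recipient.
\end{proof}

\subsection{An algorithm for distinct rows}

Let $m_i$ be the $i$-th row of $\MM$, and set
$$\Delta=\min_{i\neq k}\|m_i-m_k\|_\infty.$$
Pairwise distinct measures admit a division in which all the envy inequalities are strict, see \cite{Barb}. We get a quantitative version from the spherical scoring rule, see \cite{GR}. Thus $\Delta$ takes the place of the smallest singular value used in \cite{Cheze}.

\begin{Lem}\label{lem:distinct}
If $\MM$ is known and $\Delta>0$, an envy-free division can be computed with $\bigO(n^3\ln(n/\Delta))$ queries.
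\end{Lem}

\begin{proof}
Put $z_k=m_k/\|m_k\|_2$, $\bar z=\frac1n\sum_kz_k$ and $r_{jk}=(1+z_{kj}-\bar z_j)/n$. Then $r_{jk}\geq0$ and $\sum_kr_{jk}=1$. For $i\neq k$,
$$\sum_jm_{ij}(r_{ji}-r_{jk})=\frac{\langle m_i,z_i-z_k\rangle}{n}=\frac{\|m_i\|_2}{2n}\|z_i-z_k\|_2^2.$$
Since $m_i=z_i/\|z_i\|_1$ and $\|z_i\|_1\geq1$, we have
$$\Delta\leq\|m_i-m_k\|_1\leq2\|z_i-z_k\|_1\leq2\sqrt n\,\|z_i-z_k\|_2.$$
Also $\|m_i\|_2\geq n^{-1/2}$. Hence $\sum_jm_{ij}(r_{ji}-r_{jk})\geq\Delta^2/(8n^3)$. Apply Lemma~\ref{lem:near} to $W_1,\dots,W_n$, with all players as observers and recipients, and $\eta=\Delta^2/(32n^3)$.
\end{proof}

\subsection{Screening algorithm}

This algorithm is run only for $n\geq n_0$, where $n_0$ is a large absolute constant. All inequalities between the parameters below are meant for such $n$. Set
\begin{gather*}
\lambda=\ln n=\omega^{20},\qquad\rho=\omega^{-2},\qquad A=(1-\rho)\lambda,\qquad h=\frac{\omega}{100},\qquad w=\frac{\omega^{-19}}{10},\\
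d=\lceil\omega^{13}\rceil,\qquad\ell=\lceil\omega^5\rceil,\qquad L=2\lfloor(1-5\rho)\lambda/2\rfloor.
\end{gather*}
Let $s$ be the least integer such that $s\geq n\omega^{-17}$ and $n-s$ is even. We have
\begin{equation}\label{eq:param}
w\lambda=10h,\qquad20h\leq\rho\lambda,\qquad2\ell d\leq3\rho\lambda,\qquad wn\leq\rho s/10.
\end{equation}
We rescale the values by putting $Y_{ij}=n\,m_{ij}$ and $Y_i(T)=\sum_{j\in T}Y_{ij}$.

The indices $1,\dots,n-s$ are the \emph{main} indices, and the last $s$ form the \emph{reserve}. We cut the main indices into consecutive \emph{blocks} of size $L$, and the reserve into consecutive blocks of size $\ell$. The last block of each kind may be shorter. For a block $B$, one query gives $Y_i(B)$.

\begin{Def}
Player $i$ \emph{flags} a main block $B$ if $Y_i(B)>(1-4\rho)\lambda$. She flags a reserve block $B$ if $Y_i(B)>2\ell$.
\end{Def}

The main indices are grouped into \emph{couples} $\{1,2\},\{3,4\},\dots$, each of which lies in one block. We write $j'$ for the other member of the couple of $j$.

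\begin{Def}
For a main index $j$, the \emph{lot} $j$ is a claim to the fraction $1-\rho$ of $W_j$ and the fraction $\rho$ of $W_{j'}$. Its value to player $i$ is $Z_{ij}=(1-\rho)Y_{ij}+\rho Y_{ij'}$. The lot is \emph{contested} if $Z_{ij}>A+h$ for some $i$.
\end{Def}

\noindent\texttt{Screening algorithm}\\
\texttt{Inputs:} The witness intervals, and query access to $\mu_1,\dots,\mu_n$.\\
\texttt{Outputs:} An envy-free division, or failure.
\begin{enumerate}
\item\label{s:screen} Every player evaluates every block. If she flags a block $B$, she also evaluates each $W_j$ with $j\in B$.
\item\label{s:match} Join player $i$ to lot $j$ if the lot is not contested and $Z_{ij}\geq A-h$. Choose a maximal matching of this graph by a fixed rule. Let $u$ be the number of unmatched lots, so that $s+u$ players are unmatched. Put $w_k=w$ if player $k$ is matched, and $w_k=1$ otherwise.
\item\label{s:reserve} Let $D_k$ be the set of the $d$ reserve indices with the largest $Y_{kj}$, ties being broken by index. For each reserve index $j$, put $\Lambda_j=\sum_{k:\,j\in D_k}w_k$. Fail if some row of $Y$ has fewer than $d$ reserve entries larger than $2\ell$, if some $\Lambda_j$ is zero, or if $du>s$.
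\item\label{s:ratio} Assign each matched lot to its player. Share each unmatched lot equally among $d$ unmatched players, using no player twice. Assign to player $k$ the fraction $w_k/\Lambda_j$ of $W_j$ for each $j\in D_k$. Let $r_{jk}$ be the resulting fraction of $W_j$ assigned to $k$, and put
$$T_k=\{j:r_{jk}>0\},\qquad K_j=\{k:r_{jk}>0\},\qquad V_{ik}=\sum_jY_{ij}r_{jk}.$$
\item\label{s:rivals} For all $i,k$ such that $T_k$ meets a block flagged by $i$, player $i$ evaluates each $W_j$ with $j\in T_k$. Put $R_k=\{k\}\cup\{i:Y_i(T_k)>A\}$.
\item\label{s:test} Fail unless $V_{kk}\geq A+8h$ for all $k$, and $V_{ik}\leq A+2h$ for all $k$ and all $i\in R_k\setminus\{k\}$.
\item\label{s:cut} For each $j$, apply Lemma~\ref{lem:near} to the single interval $W_j$, with recipients $K_j$, ratios $r_{jk}$, observers $\bigcup_{k\in K_j}R_k$, and $\eta=n^{-3}$. Let $\CC_k$ be the union of the pieces received by $k$.
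\end{enumerate}

By construction $\sum_kr_{jk}=1$ for all $j$, and $T_k$ is the union of $D_k$ and at most one couple.

The reserve has two uses. It supplies the unmatched players, and it gives each matched player a bonus worth about $10h$ to her and very little to the others. Because of these bonuses, an unmatched player can only get slightly less than $\lambda$. This is why we mix $W_j$ with $W_{j'}$: it lowers the value of a lot to about $A$.

\begin{Lem}\label{lem:correct}
On every input, the mediator has the information needed at each step. If the algorithm does not fail, its output is envy-free.
\end{Lem}

\begin{proof}
Let $j$ be a main index. If $i$ flags its block, then $Z_{ij}$ is known. Otherwise $Z_{ij}\leq(1-4\rho)\lambda<A-h$. So the graph of Step~\ref{s:match} is known.

Every reserve entry larger than $2\ell$ is read in Step~\ref{s:screen}. Hence the first failure condition of Step~\ref{s:reserve} can be tested. If it does not hold, $D_k$ is known and lies in blocks flagged by $k$.

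If $T_k$ meets no block flagged by $i$, then $i\neq k$ and, by \eqref{eq:param},
$$Y_i(T_k)\leq(1-4\rho)\lambda+2\ell d\leq A,$$
so $i\notin R_k$. For all other pairs $(i,k)$, Step~\ref{s:rivals} reveals $Y_i(T_k)$ and $V_{ik}$. Thus $R_k$ is known and Step~\ref{s:test} can be carried out.

Suppose that the algorithm does not fail. A player $i\in R_k$ is an observer for every $W_j$ with $j\in T_k$. Hence $|n\mu_i(\CC_k)-V_{ik}|\leq n|T_k|\eta\leq h$. This gives $n\mu_i(\CC_i)\geq A+7h$ for all $i$, and $n\mu_i(\CC_k)\leq A+3h$ for $i\in R_k\setminus\{k\}$. Finally, $\CC_k\subset\bigcup_{j\in T_k}W_j$, so $n\mu_i(\CC_k)\leq Y_i(T_k)\leq A$ for $i\notin R_k$.
\end{proof}

\subsection{An envy-free algorithm}

Here is the protocol of Theorem~\ref{thm:main}.

\medskip
\noindent\texttt{Envy-free algorithm}\\
\texttt{Inputs:} The witness intervals, and query access to $\mu_1,\dots,\mu_n$.\\
\texttt{Outputs:} An envy-free division.
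\begin{enumerate}
\item If $n\geq n_0$, run the screening algorithm, abandoning it if it needs more than $n^2$ queries. If it produces a division, return this division.
\item Evaluate all the entries of $\MM$. If $\Delta>0$, use Lemma~\ref{lem:distinct}.
\item If $\Delta=0$, use any finite deterministic envy-free protocol, such as \cite{AM}.
\end{enumerate}

By Lemmas~\ref{lem:distinct} and~\ref{lem:correct}, the output is always envy-free, and
\begin{equation}\label{eq:crude}
C=\bigO\big(n^3\ln(n/\Delta)\big)\quad\text{whenever }\Delta>0.
\end{equation}

\begin{Rem}\label{rem:cap}
After evaluating $\MM$, one may switch to the $\bigO(n^6\log n)$ protocol of \cite{Aziz} whenever $\Delta\leq n^{-n^3}$. This preserves \eqref{eq:crude} and Theorem~\ref{thm:main}, and the cost becomes $\bigO(n^6\log n)$ on every input. Our proofs do not use this remark.
\end{Rem}

\section{Complexity analysis}\label{sec:cost}

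\subsection{Good matrices}

The flags, the matching, the sets $D_k$ and the numbers $\Lambda_j$ are functions of $\MM$. They are defined whether or not the screening algorithm fails.

\begin{Def}
The matrix $\MM$ is \emph{good} if the following conditions hold.
\begin{enumerate}
\item[(G1)] There are at most $n^2/\lambda^6$ pairs $(i,B)$ such that $i$ flags $B$.
\item[(G2)] $u\leq2n/\lambda^2$.
\item[(G3)] $Y_{kj}\geq(1-\rho/10)\lambda$ for all $k$ and all $j\in D_k$.
\item[(G4)] $Y_{ij}\leq\omega^{22}$ for all $i,j$, and $Y_i(D_k)\leq\omega^{22}$ for all $i\neq k$.
\item[(G5)] For each $k$ and each couple $P$, at most $n^{1/10}$ players $i\neq k$ satisfy $Y_i(P\cup D_k)>A$.
\item[(G6)] Each reserve index $j$ lies in at most $\lambda^2$ sets $D_k$, and $\Lambda_j\geq\omega^{11}/50$.
\item[(G7)] $\sum_{j\in D_k}\Lambda_j\leq(1+\rho/2)d^2$ for all $k$.
\end{enumerate}
\end{Def}

\begin{Prop}\label{prop:good}
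If $n\geq n_0$ and $\MM$ is good, the screening algorithm does not fail, and it uses at most $(1+\bigO(\rho))\,n^2/\lambda$ queries.
\end{Prop}

\begin{proof}
There is no failure in Step~\ref{s:reserve}, by (G3), (G6) and the bound $du\leq2dn\omega^{-40}\leq s$ given by (G2).

Consider Step~\ref{s:test}. By (G3), the Cauchy--Schwarz inequality and (G7), the reserve contributes to $V_{kk}$ at least
$$\Big(1-\frac{\rho}{10}\Big)\lambda\sum_{j\in D_k}\frac{w_k}{\Lambda_j}
\geq\Big(1-\frac{\rho}{10}\Big)\frac{\lambda w_kd^2}{\sum_{j\in D_k}\Lambda_j}
\geq\Big(1-\frac{3\rho}{5}\Big)w_k\lambda.$$
By (G4) and (G6), it contributes at most $50\,\omega^{11}w_k$ to $V_{ik}$ when $i\neq k$.

If $k$ is matched, her lot is not contested. Using $w\lambda=10h$, we get for $i\neq k$
$$V_{kk}\geq(A-h)+9h=A+8h,\qquad V_{ik}\leq A+h+5\omega^{-8}\leq A+2h.$$
If $k$ is unmatched, she has at most the fraction $1/d$ of one lot. So for $i\neq k$,
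$$V_{kk}\geq A+\tfrac25\rho\lambda\geq A+8h,\qquad V_{ik}\leq\omega^{22}/d+50\,\omega^{11}\leq A.$$
Hence the test is passed.

We now count the queries. Since $s/\ell=\bigO(n\omega^{-22})=\bigO(\rho n/\lambda)$, evaluating the blocks costs at most
$$n\Big(\frac nL+\frac s\ell+2\Big)=(1+\bigO(\rho))\frac{n^2}{\lambda}.$$
A block has at most $\lambda$ indices, and $|T_k|\leq d+2\leq\lambda$. Moreover $|K_j|\leq\lambda^2$. This is (G6) for a reserve index, and it follows from $|K_j|\leq2d$ for a main index. So each flag causes at most $\lambda+\lambda^4$ further queries in Steps~\ref{s:screen} and~\ref{s:rivals}. By (G1), these add up to $\bigO(n^2/\lambda^2)$.

By (G5), each call in Step~\ref{s:cut} has at most $\lambda^2(n^{1/10}+1)$ observers. By Lemma~\ref{lem:near}, the $n$ calls cost $\bigO(n^{6/5}\lambda^7)$ in total. Both additional costs are $\bigO(\rho n^2/\lambda)$.
\end{proof}

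\subsection{Proof of Theorem~\ref{thm:main}}

The following estimates are proved in Section~\ref{sec:proba}.

\begin{Prop}\label{prop:proba}
Under $H_1$,
\begin{enumerate}
\item[(i)] $\PP(\MM\text{ is not good})=\bigO(n^{-\omega})$;
\item[(ii)] $\PP\big(\sum_j\max_im_{ij}>\lambda+3\big)=\bigO(n^{-\omega})$;
\item[(iii)] $\PP(\Delta\leq t)\leq n^3t$ for all $t>0$.
\end{enumerate}
Under $H_2(\varepsilon)$,
\begin{enumerate}
\item[(iv)] $\PP(\Delta\leq\sigma/8)\leq n^2Q(\sigma)^{n-1}$ for all $\sigma>0$.
\end{enumerate}
\end{Prop}

Assume $H_1$. For $n\geq n_0$, the cost in Proposition~\ref{prop:good} is less than $n^2$, so the screening algorithm is not abandoned on a good matrix. Since $\rho=\omega^{-2}$, estimate (i) gives the probability bound in (a).

By (iii), $\Delta>0$ almost surely and $\PP\big(\ln(n/\Delta)\geq4\lambda+x\big)\leq e^{-x}$ for $x\geq0$. Hence $\EE\big(\ln^2(n/\Delta)\big)=\bigO(\lambda^2)$. By \eqref{eq:crude} and the Cauchy--Schwarz inequality, the matrices that are not good contribute $\bigO(n^3\lambda\,n^{-\omega/2})=o(1)$ to $\EE(C)$. The same moment bound gives $\EE(C)=\bigO(n^3\lambda)$ for all $n\geq2$, so the values $n<n_0$ are covered by increasing $c$. This proves (a).

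Part (b) follows from \eqref{eq:crude} and (iv).\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

As in the worst-case lower bounds of \cite{Pro,FH}, we change one measure without changing any answer. To get the right constant, we count the linear equations imposed by the queries.

\begin{Lem}\label{lem:lower}
Consider a deterministic protocol which is envy-free on every input, and run it on measures with positive densities. If player $i$ answers $q_i$ queries and receives $\CC_i$, then $(q_i+2)\,\mu_i(\CC_i)\geq1$.
\end{Lem}

\begin{proof}
Put $q=q_i$ and $v=\mu_i(\CC_i)$. We may assume $v<1$. Each query to $i$, together with its answer, states the value of one interval. Call these intervals $J_1,\dots,J_q$. The sets $J_t$ and $\CC_k$ cut $\CC\setminus\CC_i$ into finitely many cells. Let $E_1,\dots,E_N$ be the cells of positive measure. The polytope defined by
$$x\geq0,\qquad\sum_ax_a=1-v,\qquad\sum_{a:\,E_a\subset J_t}x_a=\mu_i(J_t\setminus\CC_i)\quad(1\leq t\leq q)$$
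contains $(\mu_i(E_a))_a$. Take a vertex $x$. It has at most $q+1$ nonzero coordinates, so $x_b\geq(1-v)/(q+1)$ for some $b$.

Let $0<\theta<1$. Rescale the density of $\mu_i$ on each $E_a$ so that the mass of this cell becomes $(1-\theta)x_a+\theta\mu_i(E_a)$. We obtain a probability measure with the same values as $\mu_i$ on $\CC_i$ and on every $J_t$. Its density is positive, so cut queries have unique answers. Thus all the answers are unchanged, and so is the output.

This output must be envy-free for the new measure. The cell $E_b$ lies in the share of another player, so $v\geq(1-\theta)(1-v)/(q+1)$. Letting $\theta\to0$ gives the result.
\end{proof}

In the situation of Theorem~\ref{thm:lower}, the densities are almost surely positive. They are constant on each $W_j$, so $\sum_i\mu_i(\CC_i\cap W_j)\leq\max_im_{ij}$. By Lemma~\ref{lem:lower} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lower}
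C+2n\geq\sum_i\frac{1}{\mu_i(\CC_i)}\geq\frac{n^2}{\sum_i\mu_i(\CC_i)}\geq\frac{n^2}{\sum_j\max_im_{ij}}.
\end{equation}
Proposition~\ref{prop:proba}(ii) completes the proof.\qed

\begin{Rem}\label{rem:H2}
No subquadratic bound holds under $H_2(\varepsilon)$ in general. Take $a_{ij}=1/n$, $\varepsilon\leq1/(2n)$, and densities that are constant on each $W_j$. Then $m_{ij}\leq3/n$, and \eqref{eq:lower} gives $C\geq n^2/3-2n$.
\end{Rem}

\section{Estimates for the witness matrix}\label{sec:proba}

This section proves Proposition~\ref{prop:proba}. We assume $H_1$, except in the proof of (iv).

We use the following standard Chernoff bounds. If $N$ counts how many of a family of independent events occur, then
\begin{equation}\label{eq:bin}
\PP(N\geq t)\leq2^{-t}\ \text{ for }t\geq6\,\EE N,\qquad\PP\big(N\leq\tfrac23\EE N\big)\leq e^{-\EE N/18}.
\end{equation}
If $\Gamma_a$ is a sum of $a$ independent exponential variables of mean $1$, then for $0<\theta<1$ and $0<x\leq1$,
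\begin{equation}\label{eq:gamma}
\PP(\Gamma_a\geq t)\leq(1-\theta)^{-a}e^{-\theta t},\qquad\PP(|\Gamma_a-a|\geq xa)\leq2e^{-x^2a/4}.
\end{equation}

Call an event \emph{negligible} if its probability is $\bigO(\exp(-c'\omega^{22}))$, with absolute constants and $c'>0$. Since $n=\exp(\omega^{20})$, a union of polynomially many such events is negligible. Since $n^{-\omega}=\exp(-\omega^{21})$, a negligible event has probability $\bigO(n^{-\omega})$.

Let $\mathcal E$ be the event that $|S_i-n|\leq n^{2/3}$ for all $i$. By \eqref{eq:gamma}, its complement is negligible. The rows of $X$ and $Y$ satisfy $X_i=(S_i/n)Y_i$. So on $\mathcal E$, for every linear form $f$ with nonnegative coefficients and every $0\leq t\leq\lambda^2$,
\begin{equation}\label{eq:transfer}
f(Y_i)\geq t\ \Rightarrow\ f(X_i)\geq t-1,\qquad f(X_i)\geq t+1\ \Rightarrow\ f(Y_i)\geq t.
\end{equation}
We never condition on $\mathcal E$. We use it only to include an event about $Y$ in an event about the independent variables $X_{ij}$. We write $X_i(T)=\sum_{j\in T}X_{ij}$.

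\begin{Lem}\label{lem:G1}
The failure of \textup{(G1)} is negligible.
\end{Lem}

\begin{proof}
On $\mathcal E$, if $i$ flags a main block $B$, then $X_i(B)\geq(1-4\rho)\lambda-1\geq(1+\rho/2)L$. If she flags a reserve block $B$, then $X_i(B)\geq2\ell-1\geq3\ell/2$. By \eqref{eq:gamma}, these events about $X$ have probability at most $2e^{-\rho^2L/16}$ and $2e^{-\ell/16}$ respectively. Both numbers are less than $\lambda^{-6}/6$. There are at most $n^2$ such events, and they are independent. Apply \eqref{eq:bin} with $t=n^2/\lambda^6$.
\end{proof}

\begin{Lem}\label{lem:G2}
The failure of \textup{(G2)} is negligible.
\end{Lem}

\begin{proof}
Note that $e^h$ grows faster than every power of $\lambda$. On $\mathcal E$, if lot $j$ is contested, then some $i$ satisfies
\begin{equation}\label{eq:contested}
(1-\rho)X_{ij}+\rho X_{ij'}\geq A+h-1.
\end{equation}
We have $\PP(X_{ij}\geq x)\leq e^{-x}$ for all real $x$. Conditioning on $X_{ij'}$, we see that for given $i$ and $j$ the probability of \eqref{eq:contested} is at most
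$$e^{-(A+h-1)/(1-\rho)}\;\EE\big(e^{\rho X_{ij'}/(1-\rho)}\big)\leq\frac{e^{1-h}}{n}\cdot\frac{1-\rho}{1-2\rho}\leq\frac{6e^{-h}}{n}.$$
So a given couple contains an index $j$ satisfying \eqref{eq:contested} for some $i$ with probability at most $12e^{-h}\leq\lambda^{-2}/12$. These events are independent for different couples. By \eqref{eq:bin}, outside a negligible event at most $n/(2\lambda^2)$ of them occur, and at most $n/\lambda^2$ lots are contested.

Now let $J$ be the set of unmatched lots that are not contested, and let $I$ be the set of unmatched players. We have $|I|\geq s\geq n/\lambda$. Suppose that $|J|>n/\lambda^2$. The matching is maximal, so no edge joins $I$ to $J$. On $\mathcal E$, the inequality $X_{ij}\geq\lambda-h+1$ implies $Z_{ij}\geq(1-\rho)(\lambda-h)\geq A-h$. Hence $X_{ij}<\lambda-h+1$ on all of $I\times J$. By a union bound, the probability that such a rectangle with at least $n^2/\lambda^3$ entries exists is at most
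$$4^n\Big(1-\frac{e^{h-1}}{n}\Big)^{n^2/\lambda^3}\leq4^n\exp\Big(-\frac{e^{h-1}}{\lambda^3}\,n\Big)\leq e^{-n}.$$
So $u\leq n/\lambda^2+n/\lambda^2$ outside a negligible event.
\end{proof}

\begin{Lem}\label{lem:G345}
The failures of \textup{(G3)}, \textup{(G4)} and \textup{(G5)} are negligible.
\end{Lem}

\begin{proof}
Fix $k$. The number of reserve indices with $X_{kj}\geq(1-\rho/10)\lambda+1$ is binomial, with mean $(s/n)\exp(\omega^{18}/10-1)\geq\lambda^2$. By \eqref{eq:bin}, it is at least $d$ outside a negligible event. With \eqref{eq:transfer}, this gives (G3).

The set $D_k$ depends only on row $k$. So for $i\neq k$, the variable $X_i(D_k)$ has the law of $\Gamma_d$. By \eqref{eq:gamma},
$$\PP(\Gamma_d\geq\omega^{22}-1)\leq2^de^{-(\omega^{22}-1)/2}=\bigO\big(e^{-\omega^{22}/4}\big).$$
The same bound holds for a single entry $X_{ij}$. This gives (G4).

Finally, fix $k$ and a couple $P$, and condition on row $k$. The variables $X_i(P\cup D_k)$, $i\neq k$, are then independent copies of $\Gamma_{d+2}$. By \eqref{eq:gamma} with $\theta=19/20$, each is at least $A-1$ with probability at most
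$$20^{d+2}e^{-19(A-1)/20}=n^{-19/20+o(1)}.$$
Then \eqref{eq:bin} with $t=n^{1/10}$, together with \eqref{eq:transfer}, gives (G5).
\end{proof}

\begin{Lem}\label{lem:G67}
The failures of \textup{(G6)} and \textup{(G7)} are negligible.
\end{Lem}

\begin{proof}
Condition on the main columns of $\MM$. They determine the matching, the number $u$ and the weights $w_k$. By Lemma~\ref{lem:G2}, we may assume that (G2) holds. The rows of $\MM$ are independent, the law of each is invariant under permutations of the reserve indices, and ties have probability zero. So, conditionally, $D_1,\dots,D_n$ are independent uniform $d$-subsets of the reserve.

Fix a reserve index $j$. The number of sets $D_k$ containing $j$ is binomial, with mean $nd/s\leq2\omega^{30}\leq\lambda^2/6$. At least $n/2$ players are matched, so the number of matched $k$ with $j\in D_k$ is binomial with mean at least $\omega^{30}/3$. By \eqref{eq:bin}, outside a negligible event the first number is at most $\lambda^2$ and the second is at least $\omega^{30}/5$. Then $\Lambda_j\geq w\,\omega^{30}/5=\omega^{11}/50$. This gives (G6).

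For (G7), fix $k$ and condition also on $D_k$. We have
$$\sum_{j\in D_k}\Lambda_j=w_kd+U,\qquad\text{where }U=\sum_{i\neq k}w_i\,|D_i\cap D_k|.$$
By (G2) and \eqref{eq:param}, $\sum_iw_i\leq s+u+wn\leq(1+\rho/5)s$. The variables $|D_i\cap D_k|$ are independent and hypergeometric. By \cite[Theorem 4]{Hoef}, the mean of a continuous convex function of a sample sum is no larger without replacement than with replacement. So for $\theta=\rho/10$,
$$\EE\big(e^{\theta w_i|D_i\cap D_k|}\big)\leq\Big(1+\frac ds\big(e^{\theta w_i}-1\big)\Big)^d\leq\exp\Big(\frac{w_id^2}{s}\,\theta(1+\theta)\Big).$$
Markov's inequality gives
\begin{align*}
\PP\big(U\geq(1+2\rho/5)d^2\big)&\leq\exp\Big(\theta d^2\big[(1+\rho/5)(1+\theta)-1-2\rho/5\big]\Big)\\
&\leq\exp(-\rho^2d^2/125)\leq\exp(-\omega^{22}/125).
\end{align*}
Since $w_kd\leq d\leq\rho d^2/10$, this gives (G7).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:proba}]
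(i) Combine Lemmas~\ref{lem:G1}--\ref{lem:G67}.

(ii) The variables $\xi_j=\max(0,\max_iX_{ij}-\lambda)$ are independent, and $\PP(\xi_j>x)\leq ne^{-\lambda-x}=e^{-x}$ for $x\geq0$. So their sum is stochastically dominated by $\Gamma_n$. By \eqref{eq:gamma}, it is at most $2n$ outside a negligible event. When this bound and $\mathcal E$ both hold,
$$\sum_j\max_im_{ij}\leq\frac{n(\lambda+2)}{n-n^{2/3}}\leq\lambda+3.$$

(iii) The entries $m_{i1}$ are independent, with density $(n-1)(1-x)^{n-2}\leq n$ on $[0,1]$. So $\PP(|m_{i1}-m_{k1}|\leq t)\leq2nt$ for $i\neq k$. Sum over the $\binom n2$ pairs.

(iv) Assume $H_2(\varepsilon)$. Since $n\varepsilon<\sum_ja_{ij}=1$, we have $S_i<2$. Fix $i\neq k$ and condition on row $k$. Let $m_{kb}$ be a largest entry of this row, and put $\beta_j=m_{kj}/m_{kb}\leq1$. If $\|m_i-m_k\|_\infty\leq\sigma/8$, then for all $j$,
$$|X_{ij}-\beta_jX_{ib}|=S_i\,\big|(m_{ij}-m_{kj})-\beta_j(m_{ib}-m_{kb})\big|\leq\sigma/2.$$
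Condition also on $\varepsilon_{ib}$. Each of the $n-1$ independent variables $\varepsilon_{ij}$, $j\neq b$, must then lie in a prescribed interval of length $\sigma$. This has probability at most $Q(\sigma)^{n-1}$. Sum over the pairs $i\neq k$.
\end{proof}

\section*{Conclusion}

In the full independence model, with the measures unrestricted inside the witness intervals, the best protocol that is always envy-free uses $(1+o(1))\,n^2/\ln n$ queries. The two bounds have the same origin: a player whose share is worth $v$ must answer about $1/v$ queries, and the best achievable average of $v$ is about $(\ln n)/n$. The result is asymptotic. We have not optimized the error term, and our threshold $n_0$ is far too large for practical use.

We have not determined the complexity of the smoothed model. For noise of fixed non-degenerate shape and inverse polynomial size, Theorem~\ref{thm:main}(b) and Remark~\ref{rem:H2} place it between $\Omega(n^2)$ and $\bigO(n^3\ln n)$.

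\begin{thebibliography}{99}

\bibitem{AG} N.~Alon and A.~Graur, \emph{Efficient splitting of measures and necklaces}, arXiv:2006.16613, 2020.

\bibitem{Aziz} H.~Aziz, \emph{A deterministic polynomial-query protocol for envy-free cake cutting}, arXiv:2611.30002, 2026.

\bibitem{AM} H.~Aziz and S.~Mackenzie, \emph{A discrete and bounded envy-free cake cutting protocol for any number of agents}, Proc. FOCS 2016, 416--427.

\bibitem{Barb} J.~B. Barbanel, \emph{The Geometry of Efficient Fair Division}, Cambridge University Press, 2005.

\bibitem{BT} S.~J. Brams and A.~D. Taylor, \emph{An envy-free cake division protocol}, Amer. Math. Monthly 102 (1995), 9--18.

\bibitem{Cheze} G.~Ch\`eze, \emph{Envy-free cake cutting: a polynomial number of queries with high probability}, arXiv:2005.01982, 2020.

\bibitem{Dorf} R.~Dorfman, \emph{The detection of defective members of large populations}, Ann. Math. Statist. 14 (1943), 436--440.

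\bibitem{FH} A.~Farhadi and M.~Hajiaghayi, \emph{The query complexity of envy-free division: cake, chores, and mixed resources}, arXiv:2611.11424, 2026.

\bibitem{GR} T.~Gneiting and A.~E. Raftery, \emph{Strictly proper scoring rules, prediction, and estimation}, J. Amer. Statist. Assoc. 102 (2007), 359--378.

\bibitem{Hoef} W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. 58 (1963), 13--30.

\bibitem{MS} S.~Mackenzie and M.~Suzuki, \emph{Exact envy-free cake cutting with polynomial expected queries}, arXiv:2610.28535, 2026.

\bibitem{ManSuk} P.~Manurangsi and W.~Suksompong, \emph{When do envy-free allocations exist?}, arXiv:1811.01630, 2018.

\bibitem{Pro} A.~D. Procaccia, \emph{Thou shalt covet thy neighbor's cake}, Proc. IJCAI 2009, 239--244.

\bibitem{RW} J.~Robertson and W.~Webb, \emph{Cake-Cutting Algorithms: Be Fair If You Can}, A.~K. Peters, 1998.

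\bibitem{Webb} W.~A. Webb, \emph{An algorithm for super envy-free cake division}, J. Math. Anal. Appl. 239 (1999), 175--179.

\bibitem{YB} Q.~Ye and Y.~Bai, \emph{Cutting down the tower: single-exponential envy-free cake cutting}, arXiv:2609.05191, 2026.

\end{thebibliography}

\end{document}
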